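\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ZF}{\mathrm{ZF}}
\newcommand{\ZFP}{\mathrm{ZFP}}
\newcommand{\cset}{\mathsf{set}}
\newcommand{\cpair}{\mathsf{pair}}
\newcommand{\emb}{\hookrightarrow}

\title{Relaxing Foundation for Primitive Ordered Pairs:\\ A Hierarchy in Which Three Equals Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
ZFP is a variant of ZF set theory, due to Dunne, Wells and Kamareddine, in which ordered pairs are primitive non-sets. Its Foundation axiom forbids descent through projections as well as through membership. We ask what happens when this axiom is relaxed. Let $\ZFP_k$ be ZFP with one exception to Foundation: for each $a$, the equation $p=(p,a)$ may have up to $k$ solutions.

We classify these theories for $0\le k\le\infty$. If ZF is consistent, no two of them are bi-interpretable, with exactly one exception: $\ZFP_3$ and $\ZFP_4$ are synonymous (definitionally equivalent). The main obstruction is a finite simple group of definable automorphisms, and the exception comes from the solvability of $S_4$. We also show that $\ZFP_1$ is synonymous with ZF plus an unspecified pairing function that may occur in Replacement, and that $\ZFP_\infty$ is synonymous with ZFP with no Foundation axiom at all.
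\end{abstract}

\section{Introduction}

\subsection{Background: When Are Two Foundations the Same?}

In ZF an ordered pair has to be coded as a set, and the coding has unintended consequences such as $\{a\}\in\langle a,b\rangle$. Dunne, Wells and Kamareddine~\cite{dwk} remove these by making pairs primitive. They justify the resulting theory, ZFP, by building a model of it in ZF.

A model establishes relative consistency, which is a coarse comparison. Two finer ones are in common use. Theories are \emph{bi-interpretable} if each can build a model of the other and both round trips return a definably isomorphic copy of the starting point. They are \emph{synonymous} if they describe the same objects and differ only in which notions are primitive and which are defined. Synonymy implies bi-interpretability. ZFP is synonymous with ZF, as one would expect (Lemma~\ref{lem:zf}). Our subject is how far the axioms can move before such an equivalence is lost.

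\subsection{The Issue of Foundation and the Case of the Circular Pair}

Most of the set axioms of ZFP come from those of ZF by restricting quantifiers to sets. Foundation is different: it is strengthened to cover membership and both projections together. The characteristic property of pairs does not call for this, and a user may want less. For example, a solution of
\[
  p=(p,a)
\]
is a natural representation of a stream that repeats $a$ for ever. We call such a $p$ a \emph{loop} with \emph{label} $a$.

Extensionality for pairs does not make the solution unique. Applied to two loops with the same label, it says only that they are equal if they are equal. A designer who admits loops must therefore decide how many each label may have.

\subsection{$\ZFP_k$: Allowing up to $k$ Solutions}

The theory $\ZFP_k$ permits at most $k$ loops per label and otherwise keeps Foundation. It does not assert that any loops exist. Thus $\ZFP_0$ is ZFP, the theories get weaker as $k$ grows, and $\ZFP_\infty$ has no bound. They all have the same consistency strength and the same theorems about pure sets.

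Our main result (Theorem~\ref{thm:main}) is that, if ZF is consistent, both bi-interpretability and synonymy divide the values of $k$ into the classes
\[
  \{0\},\quad\{1\},\quad\{2\},\quad\{3,4\},\quad\{5\},\quad\{6\},\quad\ldots,\quad\{\infty\}.
\]
In particular, the equivalence with ZF is lost already at $k=1$.

The reason for the pattern is familiar from polynomial equations. In a model of $\ZFP_k$ every object is reached by steps that are each ambiguous among at most $k$ values. An ambiguity among four values can be resolved into ambiguities among three and among two, as when a quartic is solved through its cubic resolvent. For $k\ge5$, simplicity of the alternating group $A_k$ prevents any such reduction.

The two ends of the hierarchy correspond to design decisions in~\cite{dwk}. Its authors considered and rejected adding an unspecified pairing function to ZF. With the function allowed in Replacement, that theory is synonymous with $\ZFP_1$. Had they kept ZF's Foundation axiom for membership alone, they would have obtained a theory synonymous with $\ZFP_\infty$, and also with the result of deleting Foundation altogether.

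\subsection{Related Work}

Dunne, Wells and Kamareddine list the model-theoretic status of ZFP as future work~\cite{dwk}, and later extend their construction to other structured objects~\cite{dwk2}. L\"owe~\cite{lowe} proves ZF synonymous with a version having countably many urelements. Hamkins and Yao~\cite{hy} give bi-interpretations for many urelement theories, and Button~\cite{button} proves a general synonymy theorem for theories that generate non-sets in stages. Friedman and Visser~\cite{fv} turn identity-preserving bi-interpretations of sequential theories into synonymies by a Schr\"oder--Bernstein argument, which we borrow. Lemma~\ref{lem:zf} is a routine application of these ideas and we claim no novelty for it.

Enayat~\cite{enayat} proves that bi-interpretable models of ZF are isomorphic. The corresponding questions for weaker set theories are studied by Freire and Hamkins~\cite{fh} and by Glazer and Meadows~\cite{gm}. Automorphisms are a standard obstruction to bi-interpretability, and are applied to set theories in~\cite{esv,hy}. We refine this obstruction by asking which finite simple groups can act definably. We know of no earlier classification of relaxed Foundation axioms of the kind given here.

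Our constructions use the permutation method of Rieger~\cite{rieger} and Bernays. Lemma~\ref{lem:hotel} adapts the Eilenberg swindle to theories. The special role of four has a precedent in Tarski's proof that choice for two-element sets implies choice for four-element sets, and in Mostowski's group-theoretic study of such implications~\cite{mostowski}. A synonymy needs more than an implication, because the whole universe must be recoded reversibly and every model of the target theory must be reached.

\subsection{Outline}

Section~\ref{sec:machinery} sets up the tools for comparing theories. Section~\ref{sec:axioms} defines $\ZFP_k$ and the design alternatives. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} constructs the synonymies and assembles the classification. Section~\ref{sec:conclusion} concludes.

\section{Formal Machinery}\label{sec:machinery}

\subsection{Translations and Interpretations}

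We use first-order logic with equality and treat function symbols and constants as relations. Models may be nonstandard.

A \emph{translation} $E$ is a list of parameter-free formulas that defines, in a structure $M$, a structure $E(M)$ with the same domain and the same equality. Theories $S$ and $T$ are \emph{synonymous}, written $S\equiv T$, if there are translations that are mutually inverse bijections between their models.

An \emph{interpretation} may also use tuples, restrict the domain, and take a definable quotient. Two structures are \emph{bi-interpretable} if each interprets a copy of the other, and each is definably isomorphic to the copy of itself given by the composite interpretation. For structures we allow parameters. Two theories are bi-interpretable if fixed parameter-free formulas do this for all models of either theory.

We use one external result about these notions, from \cite[Theorem~2.6]{enayat}; see also~\cite{fh}.

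\begin{theorem}[Enayat]\label{thm:enayat}
Bi-interpretable models of $\ZF$ are isomorphic.
\end{theorem}

\subsection{ZFP With and Without Foundation}

The language of ZFP has binary relations $\in$, $\pi_1$ and $\pi_2$, where $a\mathrel{\pi_i}p$ means that $a$ is the $i$th projection of $p$. An object is a \emph{pair} if it has a projection and a \emph{set} otherwise. The axioms of~\cite{dwk} say the following.
\begin{itemize}
\item S1--S5: Extensionality for sets, Union, Power Set, Infinity and Replacement.
\item P1--P5: a pair has no members, exactly one first projection and exactly one second projection; and for all $a,b$ there is exactly one pair $(a,b)$ with these projections.
\item S6 (Foundation): the relation ``is a member or a projection of'' is well-founded.
\end{itemize}
Here a relation is \emph{well-founded} if every nonempty set has a minimal member. We write $\ZFP^-$ for ZFP without S6.

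The usual proofs give Separation, the ordinals, and recursion on $\omega$ in $\ZFP^-$. We call the members of $\omega$ \emph{numerals}. If each object has only a set of predecessors under a definable relation, then the closure of a set under predecessors is a set. If the relation is also well-founded, it admits induction, recursion and an ordinal rank function. None of this needs Choice or Collection. Tuples are nested to the right, and a tuple of length one is its only entry.

We also use the following form of the Schr\"oder--Bernstein theorem. If $\theta$ is a definable injection of the universe into a definable class $U$, there is a definable bijection of the universe onto $U$. It sends $x$ to $\theta(x)$ if $x=\theta^n(y)$ for some $n\in\omega$ and $y\notin U$, and fixes $x$ otherwise.

A subclass of a model is \emph{small} if it consists of the members of some set of the model. A set is \emph{pure} if its transitive closure contains no pair.

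\begin{lemma}\label{lem:zf}
$\ZF\equiv\ZFP$, by translations that leave the small classes unchanged.
\end{lemma}

\begin{proof}
For $V\models\ZF$, let $W^V\models\ZFP$ be the model of \cite[Section~4]{dwk}. It is built in stages from Kuratowski pairs $\langle0,X\rangle$ and $\langle1,\langle a,b\rangle\rangle$, which represent sets and pairs of earlier objects. Its small classes are its subclasses that are small in $V$.

For $M\models\ZFP$, the pure sets form a model $P(M)$ of ZF. Define by recursion
\[
  x^\circ=\langle0,\{y^\circ:y\in x\}\rangle\ \text{ for sets $x$},\qquad
  (a,b)^\circ=\langle1,\langle a^\circ,b^\circ\rangle\rangle .
\]
This is an isomorphism $M\to W^{P(M)}$: it is injective by S6 and surjective by induction on the stages. In the same way, the first clause defines an isomorphism $V\to P(W^V)$.

Hence there is a definable bijection $V\to W^V$. Let $E(V)$ be the pullback of $W^V$ along it. It has the same small classes as $V$. Each $M\models\ZFP$ now has a definable isomorphism $h:M\to E(P(M))$. Let $D(M)$ be the pullback of $P(M)$ along $h$, so that $E(D(M))=M$.

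Finally let $V'=D(E(V))$. The maps above give a $V$-definable isomorphism $u:V\to V'$. Since $E(V')=E(V)$, the map $u$ is an automorphism of $E(V)$. Induction in $V$ on the stages of $W^V$ shows that $u$ is the identity. So $V'=V$. \qed
\end{proof}

\subsection{Full Structures and Embeddings}

A \emph{finite extension} of $\ZFP^-$ adds finitely many symbols, which are allowed in Replacement, and finitely many further axioms. For such a theory $T$, let $T[c]$ add a new constant $c$ and the axiom $c\in\omega$.

The \emph{content} of a set with class of members $X$ is $\cset(X)$. The content of $(a,b)$ is $\cpair(a,b)$.

\begin{definition}
Let $M$ be a model of a finite extension of $\ZFP^-$, and let $N$ be a structure definable in $M$ with domain $U\subseteq M$. We call $N$ \emph{full in $M$} if content in $N$ is a well-defined bijection from $U$ onto
\[
  \{\cset(X):X\subseteq U\text{ is small in }M\}\ \cup\ \{\cpair(a,b):a,b\in U\}.
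\]
\end{definition}

Given the formulas defining $N$, fullness is a single sentence about $M$. The next lemma is Rieger's theorem adapted to pairs.

\begin{lemma}\label{lem:full}
If $N$ is full in $M$, then $N\models\ZFP^-$, with Replacement for all symbols of $N$. A subclass of $U$ is small in $N$ iff it is small in $M$.
\end{lemma}

\begin{proof}
The second claim, S1 and P1--P5 are immediate. Each remaining axiom asks for a certain class to be small, which we check in $M$. For Union, use Replacement and Union in $M$. For Power Set, take the image of a power set of $M$ under the map sending $X$ to the object with $N$-content $\cset(X)$. For Infinity, define the numerals of $N$ by recursion on $\omega$ in $M$. For Replacement, note that functions definable in $N$ are definable in $M$. \qed
\end{proof}

In particular, well-foundedness in $N$ can be verified in $M$.

Our main examples come from a definable involution $\sigma$ of $M$. Let $M^\sigma$ have the same domain as $M$, and give each $x$ the content that $\sigma(x)$ has in $M$. Then $M^\sigma$ is full in $M$. If $\sigma$ is also definable in $M^\sigma$, then so are the relations $\in,\pi_1,\pi_2$ of $M$. We specify $\sigma$ by listing disjoint swaps.

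\begin{definition}
Let $S$ and $T$ be finite extensions of $\ZFP^-$. An \emph{embedding} $S\emb T$ consists of translations $E$ and $D$ such that, for every $M\models S$, the structure $E(M)$ is a model of $T$, is full in $M$, and satisfies $D(E(M))=M$.
\end{definition}

Embeddings compose. If $S$ extends $T$ in the same language, the identity is an embedding $S\emb T$. An embedding need not reach every model of $T$. The following lemma repairs this, provided there is room to store one extra number.

\begin{lemma}\label{lem:hotel}
If $T[c]\emb S\emb T$, then $S\equiv T$.
\end{lemma}

\begin{proof}
The range of any embedding $(E,D)$ is defined, among models $N$ of the target theory, by one sentence. The sentence says that $D(N)$ is full in $N$, that $D(N)$ satisfies the finitely many further axioms of the source theory, and that $E(D(N))=N$. This is correct by Lemma~\ref{lem:full}.

So $S\equiv T+\varphi$ for some sentence $\varphi$, and there is an embedding $T[c]\emb T+\varphi$. Write $E(K,n)$ for its value on the model $K\models T$ with $c$ interpreted as $n$. For $M\models T$ put
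\[
  H(M)=\begin{cases}
    E(M,0)&\text{if }M\models\neg\varphi,\\
    E(K,n+1)&\text{if }M=E(K,n)\text{ and }K\models\neg\varphi,\\
    M&\text{otherwise.}
  \end{cases}
\]
The first two cases are disjoint because $E(K,n)\models\varphi$. In the second case, $K$ and $n$ are uniformly definable in $M$, and $n+1$ is computed in $K$. Each case is described by a sentence, so $H$ is a translation.

Every numeral of $K$, standard or not, is either $0$ or the successor of a unique numeral. Hence $H$ is a bijection onto the models of $T+\varphi$. For $K\models\neg\varphi$, its inverse sends $E(K,0)$ to $K$ and $E(K,n+1)$ to $E(K,n)$, and it fixes all other models. This is a translation too. \qed
\end{proof}

\section{Relaxing ZFP to $\ZFP_k$}\label{sec:axioms}

\subsection{Definitions and Axioms of $\ZFP_k$}

A \emph{loop} is a pair that is its own first projection, and its \emph{label} is its second projection. Let $F_a$ be the class of loops with label $a$. Define
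\[
  y\prec x\quad:\Longleftrightarrow\quad
  y\in x\ \vee\ y\mathrel{\pi_2}x\ \vee\ (y\mathrel{\pi_1}x\wedge y\ne x).
\]
The only step of descent that $\prec$ ignores is the one from a loop to itself by $\pi_1$.

\begin{definition}
The theory $\ZFP_\infty$ is $\ZFP^-$ with axiom L below. For each natural number $k$, the theory $\ZFP_k$ is $\ZFP_\infty$ with axiom B$_k$.
\begin{itemize}
\item \textbf{L.} Loop Foundation: $\prec$ is well-founded.
\item \textbf{B$_k$.} Bound: for every $a$, there are at most $k$ loops with label $a$.
\end{itemize}
\end{definition}

In a model of $\ZFP_\infty$ we write $\rho$ for the rank function of $\prec$.

\subsection{Discussion}

\subsubsection{Comparing Theorems.}
Without loops, L is S6, so $\ZFP_0$ is ZFP. Every $\ZFP_k$ is a subtheory of ZFP, and so holds in the model of~\cite{dwk}. It also proves that the pure sets satisfy ZF. Its theorems about pure sets are therefore exactly those of ZF.

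\subsubsection{Design Alternatives.}
We will locate three other theories in the hierarchy.
\begin{itemize}
\item $\ZF_f$ is ZF with a binary function symbol $f$, allowed in Replacement, and the axiom $f(a,b)=f(a',b')\to a=a'\wedge b=b'$. This is our reading of the design rejected in \cite[Section~3.2]{dwk}.
\item $\ZFP_{\mathrm{mem}}$ is $\ZFP^-$ with the axiom that $\in$ is well-founded.
\item $\ZFP_{\mathrm{sep}}$ is $\ZFP_{\mathrm{mem}}$ with the separate axiom that ``is a projection of'' is well-founded.
\end{itemize}

\section{Models That Separate the Theories}\label{sec:lower}

In this section we assume that ZF, and hence ZFP, is consistent. A \emph{definable automorphism} may be defined with parameters. Definability matters because it lets us use induction inside a possibly nonstandard model.

\subsection{Finite Groups of Definable Automorphisms}

\begin{lemma}\label{lem:simple}
Let $N\models\ZFP_j$ with $j$ finite. If a finite simple group $G$ acts faithfully on $N$ by definable automorphisms, then $G$ embeds in $S_j$.
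\end{lemma}

\begin{proof}
The objects moved by some member of $G$ form a nonempty definable class. Let $p$ be $\prec$-minimal in it. If $p$ were not a loop, all its members and projections would be fixed, and so would $p$. Hence $p$ is a loop, and its label $a$ is fixed. Thus $G$ acts nontrivially on $F_a$, which has at most $j$ elements. Since $G$ is simple, this action is faithful. \qed
\end{proof}

\begin{lemma}\label{lem:Mk}
For each finite $k\ge2$ there is a model $M_k\models\ZFP_k$ with the following property. Given finitely many of its objects, $S_k$ acts faithfully on $M_k$ by definable automorphisms that fix those objects.
\end{lemma}

\begin{proof}
Take $M\models\ZFP$. For every ordinal $\alpha$ and every $i<k$, let $\sigma$ swap $x_{\alpha,i}=\{(\alpha,i)\}$ with $(x_{\alpha,i},\alpha)$. Put $M_k=M^\sigma$. The ordinals keep their contents. The loops of $M_k$ are the $x_{\alpha,i}$, with label $\alpha$. Every $\prec$-step of $M_k$ lowers the rank computed in $M$. So $M_k\models\ZFP_k$.

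Work in $M_k$. The $\prec$-closure of the given objects is a set, so it misses $F_\alpha$ for some $\alpha$. Extend a permutation $g$ of $F_\alpha$ to a map $\hat g$ by $\prec$-recursion. It fixes all other loops, and
\[
  \hat g(x)=\{\hat g(y):y\in x\}\ \text{ for sets $x$},\qquad
  \hat g((a,b))=(\hat g(a),\hat g(b))\ \text{ for non-loops}.
\]
The map $\hat g$ fixes the ordinals and sends each loop to a loop with the same label. So the second equation holds for loops too. By induction, $\widehat{gh}=\hat g\hat h$ and $\widehat{\mathrm{id}}$ is the identity. Hence each $\hat g$ is an automorphism, and we have a faithful action. Another induction shows that it fixes the given objects. \qed
\end{proof}

\subsection{The Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $j<k$ be finite, with $k\ge2$ and $(j,k)\ne(3,4)$. Then $M_k$ is not bi-interpretable with any model of $\ZFP_j$, even with parameters.
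\end{theorem}

\begin{proof}
Choose a simple subgroup $G\le S_k$ that does not embed in $S_j$. If $j\le1$, take the cyclic group of order $2$. If $j=2$, take the cyclic group of order $3$. Otherwise $k\ge5$, and we take $A_k$, whose order $k!/2$ exceeds $j!$.

Suppose $N\models\ZFP_j$ is bi-interpretable with $M_k$. Then $N$ interprets a copy $K$ of $M_k$, which interprets a structure $N'$, which interprets a structure $K'$. There is an $N$-definable isomorphism $N\cong N'$ and a $K$-definable isomorphism $K\cong K'$.

The definitions in $K$ of $N'$, $K'$ and the isomorphism $K\cong K'$ use finitely many parameters. By Lemma~\ref{lem:Mk}, $G$ acts faithfully on $K$ by definable automorphisms fixing them. This induces an action on $N'$. The induced action is faithful, because an element acting trivially on $N'$ acts trivially on $K'$ and hence on $K$.

Each induced automorphism of $N'$ is definable in $K$, and so in $N$. Transporting along $N\cong N'$ gives a faithful action of $G$ on $N$ by definable automorphisms. This contradicts Lemma~\ref{lem:simple}. \qed
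\end{proof}

Such groups cannot separate $\ZFP_0$ from $\ZFP_1$. For this case we adapt the example of arithmetic with an extra predicate in \cite[Section~3]{enayat}.

\begin{lemma}\label{lem:01}
$\ZFP_1$ is not bi-interpretable with any extension of $\ZFP_0$ in the same language.
\end{lemma}

\begin{proof}
Otherwise, by Lemma~\ref{lem:zf}, some interpretations $I$ and $J$ form a bi-interpretation of $\ZFP_1$ with an extension of ZF. Take $M\models\ZFP$, and let $\sigma$ swap $\{\emptyset\}$ with $(\{\emptyset\},\emptyset)$. Then $M'=M^\sigma$ has exactly one loop, and the rank function of $M$ shows that $M'\models\ZFP_1$. In $M'$, the map $\sigma$ swaps the loop with the singleton of $\emptyset$. So $M$ and $M'$ are definable in each other.

It follows that $I(M)$ and $I(M')$ are bi-interpretable models of ZF, and they are isomorphic by Theorem~\ref{thm:enayat}. Hence $M\cong J(I(M))\cong J(I(M'))\cong M'$. But only one of $M$ and $M'$ has a loop. \qed
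\end{proof}

\section{Translations Between the Theories}\label{sec:upper}

\subsection{From Four Solutions to Three}

Regard four loops with the same label as the vertices of a tetrahedron. Its six edges fall into three couples of opposite edges. We reverse the order in which these objects are built. The three couples become loops. Each couple then labels two loops, which are its edges. Each vertex becomes the set of the three edges that meet there.

There are eight ways to take one edge from each couple: four give vertices and four give faces. We mark the vertices with one further loop each, so that the construction can be undone. No choices are made, so all tetrahedra can be treated at once, including those whose labels are built from other tetrahedra.

\begin{lemma}\label{lem:43}
$\ZFP_4[c]\emb\ZFP_3$.
\end{lemma}

\begin{proof}
Let $M\models\ZFP_4[c]$. Notation is evaluated in $M$ unless we say otherwise.

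\smallskip\noindent\emph{Step 1: the involution.}
Whenever $F_a$ has four elements, call them \emph{vertices}. Call the two-element subsets of such an $F_a$ \emph{edges}, and call a set of two disjoint edges of $F_a$ a \emph{matching}. The \emph{star} of a vertex is the set of the three edges containing it. Loops that are not vertices are \emph{plain}. The table defines the \emph{carriers} $x$ and their new labels $\lambda(x)$.
\[
\begin{array}{l@{\qquad}c@{\qquad}c}
\text{carrier }x&\lambda(x)&\text{carriers with this new label}\\ \hline
\text{plain loop with label }a&(0,a)&\le3\\
\text{matching of }F_a&(1,a)&3\\
\text{edge in the matching }t&(2,t)&2\\
\{p\},\text{ for a vertex }p&(3,p)&1\\
\{1\}&(4,c)&1
\end{array}
\]
Let $\sigma$ swap each carrier $x$ with $(x,\lambda(x))$, and each vertex with its star.

These swaps are disjoint. The five kinds of sets involved are told apart by their sizes and by whether their members are loops or sets. A star determines its vertex. The pair $(x,\lambda(x))$ determines $x$ and is not a set. Nor is it a loop: it would then equal $x$, so $x$ would be a plain loop with label $a=(0,a)$, giving $a\prec a$.

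No numeral is moved, and no pair whose first projection is a numeral is moved. So the expressions in the middle column have the same meaning in $M$ and in $N=M^\sigma$.

\smallskip\noindent\emph{Step 2: the bound.}
In $N$, each carrier $x$ is a loop with label $\lambda(x)$. There are no other loops. A vertex has become a set. An unmoved object was not a loop in $M$, since all loops of $M$ are moved. If $x$ is a carrier or a vertex, then $\sigma(x)$ is in $N$ either a set or a pair with first projection $x\ne\sigma(x)$. The last column of the table therefore gives B$_3$.

\smallskip\noindent\emph{Step 3: Loop Foundation.}
Let $Z$ consist of the numerals, $(4,c)$ and $\{1\}$. It is closed under $\prec^N$-predecessors, and $\prec^N$ is well-founded on it. So it suffices to find a weight that decreases along $\prec^N$ outside $Z$.

For each $a$ that labels a loop of $M$, we call the following objects \emph{auxiliary for $a$} and give them heights. The first row applies when the loops in $F_a$ are plain. The second applies when they are vertices, with $t$ ranging over the matchings and $p$ over the vertices of $F_a$.
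\[
\begin{array}{c@{\quad}|@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\text{height}&1&2&3&4&5&6&7\\ \hline
|F_a|\le3&(0,a)&\text{loops in }F_a\\
|F_a|=4&(1,a)&t&(2,t)&\text{edges of }F_a&p&(3,p)&\{p\}
\end{array}
\]
An auxiliary object $x$ determines $a$ and its height, and $\rho(x)>\rho(a)$. Put
\[
  w(x)=\begin{cases}
    (\rho(a),h)&\text{if $x$ is auxiliary for $a$ with height $h$},\\
    (\rho(x),0)&\text{otherwise},
  \end{cases}
\]
and order weights lexicographically. Then $w(x)\le(\rho(x),0)$ for every $x$. Suppose $y\prec^N x$ with $x,y\notin Z$. There are three cases.
\begin{itemize}
\item $x$ is auxiliary for $a$. Then $y$ is either $a$, or auxiliary for $a$ with smaller height. Since $w(a)\le(\rho(a),0)$, we get $w(y)<w(x)$.
\item $x$ is not auxiliary and is unmoved. Then $y\prec^M x$, so $w(y)\le(\rho(y),0)<w(x)$.
\item $x$ is not auxiliary and is moved. Then $x=\sigma(x')$ for a carrier or vertex $x'$, and $\rho(x')<\rho(x)$. In $M$, the object $y$ is a member or projection of $x'$. So $\rho(y)\le\rho(x')$, and again $w(y)<w(x)$.
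\end{itemize}
Thus $N\models\ZFP_3$.

\smallskip\noindent\emph{Step 4: recovering $M$.}
In $N$, the carriers are the loops, and the first projection of a label tells which kind of carrier it belongs to. The vertices are the objects $p$ for which $(3,p)$ labels a loop. The value of $c$ is read from the only label of the form $(4,n)$. We can now define in $N$ the $M$-content of every carrier and vertex.
\begin{itemize}
\item A loop $x$ with label $(0,a)$ had content $\cpair(x,a)$.
\item A matching $t$ had as members the loops of $N$ with label $(2,t)$.
\item An edge $e$ had as members the vertices $p$ with $e\in^N p$.
\item The loop with label $(3,p)$ had the single member $p$. The loop with label $(4,c)$ had the single member $1$.
\item A vertex $p$ had content $\cpair(p,a)$. To find $a$, take any $e\in^N p$, read $t$ from the label $(2,t)$ of $e$, and read $a$ from the label $(1,a)$ of $t$.
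\end{itemize}
For each such $x$, the object $\sigma(x)$ is the one whose $N$-content is the $M$-content of $x$. Hence $\sigma$, and with it $M$, is definable in $N$ by fixed parameter-free formulas. \qed
\end{proof}

\begin{theorem}\label{thm:34}
$\ZFP_3\equiv\ZFP_4$.
\end{theorem}

\begin{proof}
We have $\ZFP_4[c]\emb\ZFP_3\emb\ZFP_4$, by Lemma~\ref{lem:43} and the identity. Apply Lemma~\ref{lem:hotel}. \qed
\end{proof}

\subsection{One Solution and an Unspecified Pairing Function}

When $k=1$, the only information the loops carry is which labels occur. This class can store a pairing function, and a pairing function can store this class.

\begin{theorem}\label{thm:one}
$\ZFP_1\equiv\ZF_f$.
\end{theorem}

\begin{proof}
Let $\ZFP_f$ extend ZFP as $\ZF_f$ extends ZF. Replacement says that definable images of small classes are small. So the translations of Lemma~\ref{lem:zf}, with $f$ left unchanged, give $\ZF_f\equiv\ZFP_f$. By Lemma~\ref{lem:hotel}, it remains to find embeddings $\ZFP_1[c]\emb\ZFP_f\emb\ZFP_1$.

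Let $M\models\ZFP_1[c]$. Let $\sigma$ swap each loop $p=(p,a)$ with $\{a\}$. The swaps are disjoint by B$_1$. In $N=M^\sigma$, the object $p$ is a set whose only member is $a$, and the old $\{a\}$ has content $\cpair(p,a)$. In $M$ both have rank $\rho(a)+1$. Give $x$ the lexicographic weight $(\rho(x),0)$ if it is a loop of $M$, and $(\rho(x),1)$ otherwise. Passing to a member or projection in $N$ lowers the weight, so $N\models\ZFP$.

Using the pairs and the numerals $0,1$ of $N$, define
\[
  f(a,b)=((a,b),(c,\varepsilon_a)),
\]
where $\varepsilon_a$ is $1$ if $a$ labels a loop of $M$, and $0$ otherwise. This function is injective, and it determines $c$ and the class of labels. For each label $a$, the map $\sigma$ swaps the $N$-singleton $p$ of $a$ with the $N$-pair $(p,a)$. So $M$ is recovered.

Now let $M\models\ZFP_f$, and let $\Gamma$ be the class of all $((a,b),f(a,b))$. Let $\sigma$ swap $\{z\}$ with $(\{z\},z)$ for each $z\in\Gamma$. Then $M^\sigma$ has one loop with label $z$ for each $z\in\Gamma$, and no other loops. The rank function of $M$ witnesses L. In $M^\sigma$, the map $\sigma$ swaps each loop with the singleton of its label. This recovers $\in$, $\pi_1$, $\pi_2$ and $\Gamma$, and hence $f$. \qed
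\end{proof}

\subsection{Unboundedly Many Solutions}

Without a bound, two layers of loops can record an entire universe, however ill-founded. The first layer names its objects and the second lists its atomic facts.

\begin{lemma}\label{lem:universal}
Every finite extension $S$ of $\ZFP^-$ embeds in $\ZFP_\infty$.
\end{lemma}

\begin{proof}
Let $M\models S$ have relations $R_1,\dots,R_m$, including $\in$, $\pi_1$ and $\pi_2$. We may assume that their arities are positive. Let $R_0$ be the unary relation that holds of everything.

\smallskip\noindent\emph{Step 1: a full model.}
Work in $M$. The \emph{generators} are the objects $g_i(\bar x)=(2,(i,\bar x))$ such that $R_i(\bar x)$ holds, for $0\le i\le m$. Write $q_x=g_0(x)$. Put $[X]=(0,X)$ for sets $X$ and $[u,v]=(1,(u,v))$, and nest longer brackets to the right. Put $\hat n=[\{\hat r:r<n\}]$. Assign labels by
\[
  \ell(q_x)=\hat0,\qquad
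  \ell(g_i(x_1,\dots,x_r))=[\hat\imath,q_{x_1},\dots,q_{x_r}]\quad(i\ge1).
\]

Call an object \emph{permitted} if it is a generator, or has the form $[X]$, or has the form $[u,v]$ where $u$ is not a generator with $\ell(u)=v$. The \emph{subterms} of $[X]$ are the members of $X$, those of $[u,v]$ are $u$ and $v$, and other objects have none. Let $U$ be the class of all $u$ such that the closure of $\{u\}$ under subterms consists of permitted objects and is well-founded under the subterm relation. A permitted object whose subterms all lie in $U$ lies in $U$. In particular, $U$ contains all generators and their labels.

Define $N$ on $U$ by giving $[X]$ the content $\cset(X)$, giving $[u,v]$ the content $\cpair(u,v)$, and giving a generator $g$ the content $\cpair(g,\ell(g))$. Every content occurs exactly once, so $N$ is full in $M$. Its loops are the generators.

Give each $q_x$ weight $1$ and all other generators weight $\omega$. By recursion, give every remaining member of $U$ the least ordinal weight above those of its subterms. Then $\hat0$ has weight $0$ and every label has finite weight. So weights decrease along $\prec^N$, and $N\models\ZFP_\infty$.

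\smallskip\noindent\emph{Step 2: $N$ defines every relation on $U$ that $M$ defines.}
Define a structure $K$ in $N$. Its domain consists of the loops with label $0$, and $R_i(\bar q)$ holds in $K$ iff $(i,\bar q)$ labels a loop. Then $\theta(x)=q_x$ is an $M$-definable isomorphism $M\to K$.

We claim that the restriction of $\theta$ to $U$ is definable in $N$. Consider first a loop $g_i(x_1,\dots,x_r)$. Its image is $g_i(q_{x_1},\dots,q_{x_r})$ as computed in $K$. The structure $N$ can read $i$ and $q_{x_1},\dots,q_{x_r}$ from the label, except that when the label is $0$ we have $i=0$ and $q_{x_1}$ is the loop itself. So $N$ defines $\theta$ on loops.

Let $N'$ be defined in $K$ by the formulas that define $N$ in $M$. Then $\theta$ restricts to an isomorphism $N\to N'$. Define $\tau$ in $N$ by $\prec$-recursion. On loops it is $\theta$. For any other $u$, apply $\tau$ to the members or projections of $u$, and let $\tau(u)$ be the object of $N'$ with the resulting content (or $0$ if there is none). Induction on $\prec^N$, carried out in $M$, shows that $\tau$ agrees with $\theta$ on $U$. This proves the claim.

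Consequently, for $\bar u\in U$, the statement $M\models\psi(\bar u)$ is equivalent to $K\models\psi(\tau(\bar u))$, which can be expressed in $N$.

\smallskip\noindent\emph{Step 3: restoring the domain.}
Since $\theta$ injects $M$ into $U$, there is an $M$-definable bijection $\beta:M\to U$. Let $E(M)$ be the pullback of $N$ along $\beta$. It is a model of $\ZFP_\infty$ and is full in $M$. The image of $R_i$ under $\beta$ is an $M$-definable relation on $U$, so it is definable in $N$ by Step~2. Hence $R_i$ is definable in $E(M)$. All the definitions used are parameter-free and independent of $M$. \qed
\end{proof}

\begin{theorem}\label{thm:infty}
$\ZFP_\infty\equiv\ZFP_{\mathrm{sep}}\equiv\ZFP_{\mathrm{mem}}\equiv\ZFP^-$.
\end{theorem}

\begin{proof}
Let $T$ be any of the first three theories. By Lemma~\ref{lem:hotel} it suffices to have
\[
  \ZFP^-[c]\emb\ZFP_\infty\emb T\emb\ZFP^- .
\]
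The first embedding comes from Lemma~\ref{lem:universal}, and the last is the identity. The middle one is also the identity unless $T=\ZFP_{\mathrm{sep}}$.

For that case let $M\models\ZFP_\infty$, and let $\sigma$ swap each loop $p=(p,a)$ with $(\{p\},a)$. Only pairs are moved, so membership in $N=M^\sigma$ is unchanged and is well-founded. If a pair $y$ is a projection of $x$ in $N$, then $\rho(y)<\rho(x)$ in $M$. Sets have no projections, so the projection relation of $N$ is well-founded too.

The loops of $M$ are exactly the objects $x$ that satisfy $x=(\{x\},a)$ in $N$ for some $a$. Indeed, an unmoved solution would violate L in $M$, and the first projection in $N$ of any other moved object is a pair. For such an $x$, the object $\sigma(x)$ is the $N$-pair $(x,a)$. So $M$ is recovered. \qed
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{thm:main}
Assume that $\ZF$ is consistent, and let $0\le j<k\le\infty$. The following are equivalent.
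\begin{enumerate}
\item $\ZFP_j$ and $\ZFP_k$ are synonymous.
\item $\ZFP_j$ and $\ZFP_k$ are bi-interpretable.
\item $\ZFP_k$ is bi-interpretable with some extension of $\ZFP_j$ in the same language.
\item $j=3$ and $k=4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3). Theorem~\ref{thm:34} says that (4) implies (1).

Suppose (4) fails. If $k=1$, then (3) fails by Lemma~\ref{lem:01}. If $2\le k<\infty$, it fails by Theorem~\ref{thm:lower}, since (3) would make $M_k$ bi-interpretable with a model of $\ZFP_j$. If $k=\infty$, apply the same theorem to $M_{j+5}$, which is a model of $\ZFP_\infty$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of Contributions}

\subsubsection{Bounding the Equivalence with ZF.}
If ZF is consistent, permitting even one solution of each equation $p=(p,a)$ gives a theory that is bi-interpretable with no extension of ZF in the language of set theory. Larger bounds give infinitely many further inequivalent theories, although all have the same theorems about pure sets.

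\subsubsection{Finding the Exception.}
The bounds three and four give synonymous theories. The symmetries of a tetrahedron provide an embedding, and Lemma~\ref{lem:hotel} turns it into a synonymy.

\subsubsection{Locating the Design Alternatives.}
ZF with an unspecified pairing function, allowed in Replacement, sits at level $1$. Foundation for membership alone sits at level $\infty$, as does separate Foundation for membership and for projections. Up to synonymy, both are the same as having no Foundation axiom.

\subsection{Future Work}

\subsubsection{Other Restrictions on Loops.}
One could bound how deeply loops are nested, or require exactly $k$ solutions of each equation. The translation of Lemma~\ref{lem:43} respects neither restriction, and we do not know whether three and four remain equivalent under them.

\subsubsection{Machine Checking.}
Our proofs have not been machine-checked. The involution of Lemma~\ref{lem:43} is explicit, and would be a natural place to start in Isabelle.

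\end{document}
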